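# Call Options Are Worst-Case Optimal, up to a Sharp Factor of Two, for Sharing a Profit That Is Bounded Below

Claude

*Autonomous unpublished manuscript*

**Problem definition**: Risk-averse partners can often share a random profit efficiently by exchanging options on it. The required options depend on their preferences, however, and their number cannot in general be bounded in advance. We ask how much is lost with only $K$ options, and whether other securities would do better.

**Methodology/results**: The profit is integrable and bounded below. The players share beliefs, bear no outside risk, and have translation invariant preferences that respect second-order stochastic dominance. We judge a set of securities by its largest welfare loss over all such groups. From the profit distribution $F$ alone, we construct $K$ call options whose loss is at most twice that of any $K$ securities. The factor two is sharp for every $K\ge1$. Under a mild tail condition, the best options and the best securities both lose $(J^2/8+o(1))K^{-2}$, where $J=\int\sqrt{F'/F}\,dt$. Options are then asymptotically optimal whenever $J>0$. The lower bounds extend to nonlinear contracts whose $K+1$ terms depend continuously on preferences. For suitable large groups with concave preferences, they also hold against tailor-made securities.

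**Managerial implications**: Strikes can be fixed before anyone's risk preferences are known, and the guarantee does not deteriorate with the number of partners. Exotic contracts offer little additional protection in the worst case, whereas badly placed strikes can worsen the order of the loss.

*Key words*: risk sharing; stochastic bargaining games; security design; options; stochastic dominance

---

## 1. Introduction

This paper is about the contracts with which several risk-averse agents divide the uncertain profit of a joint project. An efficient division may be a complicated function of that profit, while an actual agreement contains only a few instruments. Two questions follow: what does this simplicity cost, and which instruments should be used?

Our starting point is Gutjahr et al. (2023). They axiomatize a bargaining solution for players with coherent acceptability functionals and show that options on the project profit implement it when the functionals are distortions. The layered structure behind this result also appears in Jouini et al. (2008) and Ludkovski and Young (2009). Gutjahr et al. further prove that finitely many options suffice if the profit distribution or the players' mixing measures have finite support, and they advise negotiators to concentrate on such agreements. The number of options grows with those supports. Their result therefore does not say whether options remain a good choice when only a few instruments can be used, or when preferences are not distortions.

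That an unlimited supply of options supports efficient allocations has been understood since Ross (1976) and Breeden and Litzenberger (1978). Two recent papers study the approach to efficiency. Khajepour et al. (2025) refine a market in bundles of Arrow–Debreu securities and prove monotonicity and convergence results for coherent agents. Bernard et al. (2026) show that constrained layer allocations on finer and finer grids converge in value for distortion risk measures. These results do not compare options with other securities.

The choice of a limited number of securities has been solved under mean-variance or CARA-normal assumptions, where it becomes an eigenvector problem (Demange and Laroque 1995, Athanasoulis and Shiller 2000). Losses of order $K^{-2}$ are familiar from rationing with $K$ priority classes (Wilson 1989). We know of no earlier result that compares $K$ options with all other sets of $K$ securities over a nonparametric class of risk preferences.

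We consider an integrable profit that is bounded below, and players who have common beliefs and no outside risk. Their preferences are translation invariant and respect second-order stochastic dominance. Cash and project shares are always available. Our contributions are the following.

1. We construct $K$ strikes and a number $\delta_K$ from the profit distribution. After a total cash subsidy of $\delta_K$, every allocation among any number of players is dominated, player by player, by an allocation in these options (Theorem 1).

2. Any $K$ securities have a worst-case loss of at least $\delta_K/2$, already for two players with distortion functionals. Options are thus optimal up to a factor of two, and this factor cannot be lowered for any $K\geq1$ (Theorems 2 and 3).

3. The same lower bound applies in two further situations (Theorem 2).
   - (a) The contract is an arbitrary nonlinear function of $K+1$ negotiated terms, which respond continuously to preferences.
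   - (b) The securities are designed with full knowledge of the group. Here the unfavorable group is large, and its functionals are concave but need not be coherent.

4. Under a mild tail condition, we determine the leading $K^{-2}$ term of the optimal loss. It is the same for options and for arbitrary securities. Unless the profit distribution is purely singular, the ratio of the two losses therefore tends to one (Theorem 4).

The proofs adapt several known ideas. The upper bound combines comonotone improvement with the rounding behind the Edmundson–Madansky bound (Madansky 1959), also known as dual quantization (Pagès and Wilbertz 2012, Jourdain and Pagès 2022). Dimension counting and the Borsuk–Ulam theorem are standard tools in the theory of widths, where splines are often optimal (Pinkus 1985, DeVore et al. 1989). The asymptotic analysis follows the pattern of high-resolution quantization (Graf and Luschgy 2000).

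Section 2 formulates the design problem and Section 3 contains the results. Section 4 works out an example, and Section 5 concludes. Proofs are collected in Appendix A.

## 2. The Contract Design Problem

We first describe the players and then define the loss caused by a restricted set of securities.

### 2.1. Motivation & Setting

Fix a probability space and $1\le p<\infty$. The project yields a profit $M\in\mathcal L^p$ with distribution function $F$. If the project involves a management decision $x$, then $M=M_x$ is the profit under the decision taken. An *allocation* is a finite family $L_1,\dots,L_n\in\mathcal L^p$ with $\sum_iL_i=M$. The payoff $L_i$ is the entire position of player $i$, so any risky endowments have been pooled into $M$.

Except where we say otherwise, the following is in force.

**Assumption 1.** $C:=\operatorname{ess\,inf}M>-\infty$.

For $\alpha\in(0,1]$, let $\mathrm{AVaR}_\alpha(X)=\alpha^{-1}\int_0^\alpha F_X^{-1}(u)\,du$, where $F_X^{-1}$ is the lower quantile function. Second-order stochastic dominance is the relation

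$$X\preceq Y\iff \mathrm{AVaR}_\alpha(X)\le \mathrm{AVaR}_\alpha(Y)\quad\text{for all }\alpha\in(0,1].$$

**Definition 1.** A functional $\mathcal A:\mathcal L^p\to\mathbb R$ is *risk-averse* if $\mathcal A(X+c)=\mathcal A(X)+c$ for $c\in\mathbb R$ and $X\preceq Y$ implies $\mathcal A(X)\le\mathcal A(Y)$. A *group* is a finite family of risk-averse functionals.

Up to sign, these are the consistent risk measures of Mao and Wang (2020). Neither concavity nor homogeneity is required. On an atomless space the class contains all law invariant, upper semicontinuous, coherent acceptability functionals (see Dana 2005). On any space it contains the convex combinations of finitely many functionals $\mathrm{AVaR}_\alpha$, which we call *finite distortion functionals*.

The total acceptability that a group can reach with unrestricted contracts is

$$\mathcal A^{\max}(M)=\sup\Big\{\sum_i\mathcal A_i(L_i):\ \sum_iL_i=M\Big\}.$$

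This number is finite, because $X\preceq\mathbb E X$ gives $\mathcal A_i(X)\le\mathcal A_i(0)+\mathbb EX$.

### 2.2. Markets and Their Losses

**Definition 2.** A *$K$-market* is a space $V=\operatorname{span}\{1,M,S_1,\dots,S_K\}$ with $S_j\in\mathcal L^p$. It is an *option market* if $S_j=(M-k_j)_+$ for real numbers $k_j$.

The securities $S_j$ need not be monotone in $M$ or even functions of $M$, and short positions are unrestricted. The loss of a group $\mathcal A=(\mathcal A_1,\dots,\mathcal A_n)$ in the market $V$ is

$$\ell(V,\mathcal A)=\mathcal A^{\max}(M)-\sup\Big\{\sum_i\mathcal A_i(L_i):\ L_i\in V,\ \sum_iL_i=M\Big\}.$$

By translation invariance, this is the sum of money that compensates the group for the restriction to $V$. We compare

$$\Lambda_K^{\rm any}=\inf_{K\text{-markets }V}\ \sup_{\mathcal A}\ \ell(V,\mathcal A)\qquad\text{and}\qquad\Lambda_K^{\rm call}=\inf_{\text{option }K\text{-markets }V}\ \sup_{\mathcal A}\ \ell(V,\mathcal A),$$

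where the suprema run over groups of every size.

Two players in a $K$-market negotiate $K+1$ quantities and a side payment. They might instead negotiate strikes, barriers, exponents or other nonlinear terms. The next definition covers this possibility.

**Definition 3.** A *contract form with $r$ terms* consists of an arbitrary map $\Phi:\mathbb R^r\to\mathcal L^p$ and a rule $\theta$ that assigns a point of $\mathbb R^r$ to each ordered pair of finite distortion functionals. For each fixed finite set of levels $\alpha$, the rule must be continuous in the mixing weights. Up to a side payment, the players receive $Y=\Phi(\theta(\mathcal A_1,\mathcal A_2))$ and $M-Y$. Their loss is $\mathcal A^{\max}(M)-\mathcal A_1(Y)-\mathcal A_2(M-Y)$.

Continuity prevents the rule from encoding the entire preference profile in the digits of a single number.

## 3. Characterizing the Optimal Securities

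Section 3.1 constructs the options, and Section 3.2 compares them with other contracts. Section 3.3 treats large $K$, and Section 3.4 explains how to compute the strikes.

### 3.1. Strikes That Serve Every Group

For $C\le a<b<\infty$, let $\bar F=(b-a)^{-1}\int_a^bF(t)\,dt>0$ and put

$$D(a,b)=\frac12\int_a^b\Big|1-\frac{F(t)}{\bar F}\Big|\,dt,\qquad D(a,\infty)=\int_a^\infty(1-F(t))\,dt. \tag{1}$$

The number $D(a,b)$ will bound the harm done by selling the layer of profit between $a$ and $b$ as one piece. Define

$$\delta_K=\min_{C=k_0<k_1<\dots<k_{K+1}<k_{K+2}=\infty}\ \ \max_{1\le j\le K+2}D(k_{j-1},k_j). \tag{2}$$

The minimum is attained (Lemma 2). We fix a minimizer and use $k_1,\dots,k_K$ as strikes. The point $k_{K+1}$ is only auxiliary.

**Theorem 1.** *Under Assumption 1, for every $n$ and every allocation $L_1,\dots,L_n$ there are nondecreasing, continuous, piecewise affine functions $\psi_1,\dots,\psi_n$, with kinks only at $k_1,\dots,k_K$, such that*

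$$L_i\preceq\psi_i(M)\quad\text{for all }i,\qquad\sum_{i=1}^n\psi_i(M)=M+\delta_K .$$

*In particular, every group loses at most $\delta_K$ in the option market with these strikes.*

Equivalently, the profit is cut into $K+1$ tranches, and each player receives cash and a nonnegative fraction of each tranche. The subsidy is the *largest* of the layer errors in (2). It accumulates neither over layers nor over players. Since the first assertion is a dominance statement, it also applies to risk-averse expected utility maximizers with wealth effects.

The bargaining solution of Gutjahr et al. (2023, Theorem 1) gives player $i$ the acceptability $u_i=zv_i/\sum_jv_j$. Here $v_i>0$ is the value of her outside option and $z$ is the largest attainable total acceptability.

**Corollary 1.** *Suppose that the players' functionals are risk-averse, and that a decision $x$ and an allocation of $M_x$ implement this solution. If $M_x$ satisfies Assumption 1, then cash, project shares and $K$ calls on $M_x$ can give every player $i$ at least $(1-\delta_K/z)u_i$, without a subsidy. This agreement is individually rational if $\delta_K\le z-\sum_jv_j$.*

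### 3.2. Options Versus All Other Contracts

The lower bounds rest on a variant of (1). For $a<b<\infty$, set

$$d(a,b)=\frac12\min_{s\in\mathbb R}\int_a^b|1-sF(t)|\,dt,\qquad d(a,\infty)=\frac12\int_a^\infty(1-F(t))\,dt,$$

and define

$$\gamma_K=\sup\Big\{\min_{1\le j\le K+2}d(t_{j-1},t_j):\ t_0<\dots<t_{K+1}<t_{K+2}=\infty,\ F(t_0)>0\Big\}. \tag{3}$$

**Theorem 2.** *Let $M\in\mathcal L^p$, not necessarily bounded below, and let $\gamma<\gamma_K$.*

1. *In every $K$-market, some pair of players with finite distortion functionals loses at least $\gamma$.*
2. *Under every contract form with $K+1$ terms, some such pair loses at least $\gamma$.*
3. *There is a single group with concave risk-averse functionals that loses at least $\gamma$ in every $K$-market.*

By part 3, a designer who sees the preferences before choosing the securities faces the same lower bound as one who does not.

**Remark 1.** The options of Theorem 1 also yield a contract form with $K+1$ terms. Let $\theta\in[0,1]^{K+1}$ be the first player's shares of the tranches, chosen to maximize total acceptability minus $\varepsilon\|\theta\|_2^2$. The maximizer is unique and hence continuous in the mixing weights. The loss is at most $\delta_K+(K+1)\varepsilon$.

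We can now state the main result.

**Theorem 3 (Near-Optimality of Options).** *Under Assumption 1, for every $K\ge0$,*

$$\tfrac12\delta_K\le\gamma_K\le\Lambda_K^{\rm any}\le\Lambda_K^{\rm call}\le\delta_K. \tag{4}$$

*Hence $\Lambda_K^{\rm call}\le2\Lambda_K^{\rm any}$. The constant is sharp: for every $K\ge1$ and $\varepsilon>0$ there is a profit with $K+3$ possible values for which $\Lambda_K^{\rm any}\le\frac12$ and $\Lambda_K^{\rm call}\ge1-\varepsilon$.*

**Remark 2.** The comparison does not depend on the players being strongly risk-averse. If $\mathcal A_i=(1-\lambda)\mathbb E+\lambda\mathcal B_i$ with a common $\lambda\in(0,1]$ and risk-averse $\mathcal B_i$, then $\ell(V,\mathcal A)=\lambda\,\ell(V,\mathcal B)$. Within this class, all upper and lower bounds are multiplied by $\lambda$.

### 3.3. The Exact Asymptotic Loss

The profits that make the factor two sharp are discrete. If the distribution has an absolutely continuous part and moderate tails, the advantage of exotic securities disappears as $K$ grows. Let $f=F'$, which exists almost everywhere. Atoms and singular parts are allowed.

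**Assumption 2.** $\displaystyle\int_0^\infty\sqrt{s^{-1}\log\big(1/F(C+s)\big)}\;ds<\infty$.

This holds if $\mathbb E|M|^{1+\eta}<\infty$ for some $\eta>0$ and $F(C+s)\ge\exp(-s^{-\kappa})$ for some $\kappa\in(0,1)$ and all small $s>0$. Examples are the uniform, beta, gamma and lognormal distributions, and Pareto distributions with finite mean.

**Theorem 4.** *Under Assumptions 1 and 2, the integral*

$$J=\int_C^\infty\sqrt{\frac{f(t)}{F(t)}}\;dt$$

*is finite, and*

$$\lim_{K\to\infty}K^2\gamma_K=\lim_{K\to\infty}K^2\Lambda_K^{\rm any}=\lim_{K\to\infty}K^2\Lambda_K^{\rm call}=\lim_{K\to\infty}K^2\delta_K=\frac{J^2}{8}.$$

*In particular, $\Lambda_K^{\rm call}/\Lambda_K^{\rm any}\to1$ if $J>0$.*

When $J>0$, guaranteeing a small loss $\varepsilon$ thus takes $(1+o(1))J/\sqrt{8\varepsilon}$ securities, and they can be ordinary calls. Since the limit includes $\gamma_K$, neither the contract forms nor the tailored securities of Theorem 2 improve the worst-case constant.

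Assumption 1 cannot simply be dropped, but it can be traded for a restriction on preferences. Call a functional *$\beta$-risk-averse* if it satisfies Definition 1 with $\preceq$ replaced by the comparison of $\mathrm{AVaR}_\alpha$ for $\alpha\in[\beta,1]$ only. Mixtures of $\mathrm{AVaR}_\alpha$ over these levels are examples.

**Proposition 1.** *Let $M\in\mathcal L^p$ be unbounded below.*

1. *For every $K$, $\gamma_K=\Lambda_K^{\rm any}=\infty$.*
2. *Fix $\beta\in(0,1)$ and let $q=F^{-1}(\beta)$. Write $\delta_K^\beta$ and $\gamma_K^\beta$ for the numbers (2) and (3) of the profit $\max(M,q)$. There are $K+1$ calls on $M$ with which every $\beta$-risk-averse group loses at most $\delta_K^\beta$. For $\gamma<\gamma_K^\beta$, the players in Theorem 2 can be taken to be $\beta$-risk-averse.*

If $\max(M,q)$ satisfies Assumption 2, the asymptotic formula therefore holds for $\beta$-risk-averse groups with $J=\int_q^\infty\sqrt{f/F}\,dt$. This covers normally distributed profits.

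### 3.4. Numerical Calculation of the Strikes

Given a tolerance $\delta$, the strikes are found in one pass from left to right.

> **Algorithm 1.** Input: $F$ and $\delta>0$.
> 1. Set $k_0\leftarrow C$ and $j\leftarrow0$.
> 2. While $D(k_j,\infty)>\delta$, set $k_{j+1}\leftarrow\max\{b:D(k_j,b)\le\delta\}$ and $j\leftarrow j+1$.
> 3. Return $N(\delta)=j$ and the strikes $k_1,\dots,k_{j-1}$.

Lemma 2 shows that $\delta_K\le\delta$ exactly when $N(\delta)\le K+1$, so bisection on $\delta$ solves (2). Under the assumptions of Theorem 4 with $J>0$, its proof shows that the strikes have limiting density $J^{-1}\sqrt{f/F}$ as $\delta\to0$. The division by $F$ moves strikes toward poor outcomes.

## 4. An Application Example: A Project with Many Owners

Gutjahr et al. (2023) study two households that invest in a solar roof. Consider instead a larger installation with many owners whose preferences are unknown. For illustration, let the lifetime profit be uniformly distributed.

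**Proposition 2.** *If $M$ is uniform on $[C,C+R]$, then*

$$\delta_K=\frac{R}{2(K+2)^2},\qquad\text{attained at}\quad k_j=C+R\,\frac{j(j+1)}{(K+2)^2}.$$

*The equally spaced strikes $C+jR/(K+1)$, $j=1,\dots,K$, have a worst-case loss of at least $R/(12(K+1))$.*

Suppose that the profit lies between €100,000 and €300,000. Three calls with strikes €116,000, €148,000 and €196,000 lose at most €4,000 in total, however many owners there are.

Eight calls lose at most €1,000, which is half a percent of the expected profit. No eight securities can guarantee a loss below €500. Eight equally spaced strikes can lose more than €1,850, and their worst-case loss decreases no faster than $1/K$.

## 5. Conclusions

We have given a worst-case justification for writing risk-sharing agreements in options. For risk-averse groups and an integrable profit that is bounded below, $K$ calls chosen from the profit distribution are within a sharp factor of two of any $K$ securities. Under Assumption 2 they are asymptotically optimal, unless the distribution is purely singular. The guarantee carries over to each player's share in the bargaining solution.

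The results concern the worst case over preferences, and the lower bounds refer to a given management decision. A small group with known preferences can do better with tailored securities. We have not determined the value of such tailoring for large groups that are required to be coherent. Heterogeneous beliefs, risks that cannot be pooled, and repeated trading are also left open.

## Appendix A: Proofs

### A.1. Preliminaries

We write $\wedge$ and $\vee$ for minimum and maximum. We use three known facts about integrable random variables.

**(F1) Coupling** (Strassen 1965; Shaked and Shanthikumar 2007, Section 4.A). The relation $X\preceq Y$ holds if and only if there are $X',Y'$ on some probability space, with the laws of $X$ and $Y$ respectively, such that $\mathbb E[X'\mid Y']\le Y'$. In particular, $X\le Y$ implies $X\preceq Y$, and $X\preceq\mathbb E[X\mid\mathcal G]$ for every sub-$\sigma$-field $\mathcal G$.

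**(F2) Comonotone improvement** (Landsberger and Meilijson 1994; Ludkovski and Rüschendorf 2008). If $Z=Z_1+\dots+Z_n$, there are nondecreasing functions $g_i:\mathbb R\to\mathbb R$ that sum to the identity and satisfy $Z_i\preceq g_i(Z)$.

**(F3) Duality** (Föllmer and Schied 2004, Section 4.4). We have $\mathrm{AVaR}_\alpha(Y)=\min\{\mathbb E[\zeta Y]:0\le\zeta\le1/\alpha,\ \mathbb E\zeta=1\}$. Put $\zeta_1=1$. For $\alpha<1$ and $q=F^{-1}(\alpha)$, put
$$\zeta_\alpha=\alpha^{-1}\big(\mathbb 1_{\{M<q\}}+\kappa\mathbb 1_{\{M=q\}}\big),$$
with $\kappa\in[0,1]$ chosen so that $\mathbb E\zeta_\alpha=1$. Then $\mathrm{AVaR}_\alpha(Y)\le\mathbb E[\zeta_\alpha Y]$, with equality if $Y$ is a nondecreasing function of $M$.

**Lemma 1.** *Let $X$ be integrable, $a\in\mathbb R$ and $\lambda\ge0$. Let $\xi$ be bounded and measurable with $\lambda+\xi\ge0$, and set $\psi(x)=\lambda x+\int_a^{x\vee a}\xi(t)\,dt$. Then*

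$$\mathrm{AVaR}_\alpha(\psi(X))=\lambda\,\mathrm{AVaR}_\alpha(X)+\int_a^\infty\xi(t)\Big(1-\frac{F_X(t)}\alpha\Big)_+dt.$$

*Proof.* The function $\psi$ is continuous and nondecreasing, so $\psi\circ F_X^{-1}$ is the quantile function of $\psi(X)$. Since $F_X^{-1}(u)>t$ is equivalent to $u>F_X(t)$, the formula follows from Fubini's theorem. □

**Lemma 2.** *Let Assumption 1 hold, and set $D(a,a)=0$ for $a\in[C,\infty]$.*

1. *For $C\le a<b<\infty$,*
$$D(a,b)=\max_{0<\alpha\le1}\min\Big\{\int_a^b(1-F/\alpha)_+dt,\ \int_a^b(F/\alpha-1)_+dt\Big\}.$$
2. *We have $D(a,b)\le\int_a^b(1-F)\,dt$. If $C<a<b<\infty$, then also $D(a,b)\le(b-a)\log(F(b)/F(a))$.*
3. *$D$ is continuous on $\{C\le a\le b\le\infty\}$. Both $D$ and $d$ are monotone under inclusion of intervals, and $D/2\le d\le D$.*
4. *The minimum in (2) is attained. Algorithm 1 terminates, and $D(k_{j-1},k_j)=\delta$ for each of its $N(\delta)$ finite intervals. Moreover, $\delta_K\le\delta$ if and only if $N(\delta)\le K+1$.*

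*Proof.* 1. The first integral is nondecreasing in $\alpha$ and the second is nonincreasing. At $\alpha=\bar F$ both equal $D(a,b)$.

2. Use $D(a,b)=\int_a^b(1-F/\bar F)_+dt$, together with $\bar F\le F(b)\le1$ and $1-y\le\log(1/y)$.

3. Continuity on the diagonal, including $(\infty,\infty)$, follows from part 2. Elsewhere it follows by dominated convergence with the majorant $1-F$, since $\bar F\to1$ as $b\to\infty$.

Monotonicity of $D$ follows from parts 1 and 2. For $d$ it is clear on bounded intervals, and the choice $s=1$ gives $d(a,b)\le d(a,\infty)$.

For $b=\infty$ we have $d=D/2$. For finite $b$, the choice $s=1/\bar F$ gives $d\le D$. Conversely, for every $s$,
$$\int_a^b|sF-F/\bar F|\,dt=\Big|\int_a^b(sF-1)\,dt\Big|\le\int_a^b|1-sF|\,dt.$$
The triangle inequality yields $2D(a,b)\le2\int_a^b|1-sF|\,dt$, so $D\le2d$.

4. By compactness, the minimum is attained if repeated and infinite points are allowed. Replacing such points by new finite ones refines the partition and does not increase the maximum.

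By continuity and monotonicity, each step of the algorithm produces a finite point with $D(k_j,k_{j+1})=\delta$. Part 2 then gives $N(\delta)\delta\le\mathbb EM-C$.

If $N(\delta)\le K+1$, adding points shows that $\delta_K\le\delta$. Conversely, let $(k'_j)$ be a grid in (2) with maximum at most $\delta$. Induction and monotonicity give $k_j\ge k'_j$ for all $j\le K+1$ that the algorithm reaches. Hence it stops after at most $K+1$ steps. □

### A.2. Proof of Theorem 1 and Corollary 1

*Step 1: Rounding the profit.* Let $\hat M=M\wedge k_{K+1}$. On an extension of the probability space, round $\hat M$ at random to one of its two neighbors among $k_0,\dots,k_{K+1}$, in such a way that the result $W$ satisfies $\mathbb E[W\mid M]=\hat M$. On $[k_{j-1},k_j)$ with $j\le K+1$, the distribution function of $W$ equals the average of $F$ over that interval. From $k_{K+1}$ on, it equals one. We claim that

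$$M\preceq W+\delta_K. \tag{5}$$

Fix $\alpha\in(0,1]$ and let $y=1-F/\alpha$. Apply Lemma 1 to $M$ and $W$ with $\lambda=0$, $\xi=1$ and $a=C$. Using $\int y_+-(\int y)_+=\min\{\int y_+,\int y_-\}$, we obtain

$$\mathrm{AVaR}_\alpha(M)-\mathrm{AVaR}_\alpha(W)=\sum_{j=1}^{K+1}\min\Big\{\int_{k_{j-1}}^{k_j}y_+\,dt,\int_{k_{j-1}}^{k_j}y_-\,dt\Big\}+\int_{k_{K+1}}^\infty y_+\,dt.$$

Let $q=\inf\{t:F(t)\ge\alpha\}\le\infty$. The $j$th minimum vanishes unless $k_{j-1}<q<k_j$, and the last integral vanishes unless $q>k_{K+1}$. At most one term is therefore nonzero. By Lemma 2.1 and $y_+\le1-F$, that term is at most $\delta_K$. This proves (5).

*Step 2: Allocating the rounded profit.* By (F1), there is a pair $(M',W')$ with the marginal laws of $M$ and $W$ such that $\mathbb E[M'\mid W']\le Z:=W'+\delta_K$. Using the conditional law of $(L_1,\dots,L_n)$ given $M$, adjoin a vector $(L'_1,\dots,L'_n)$ with the law of $(L_1,\dots,L_n)$ and with sum $M'$. Set

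$$Z_i=\mathbb E[L'_i\mid W']+\frac1n\big(Z-\mathbb E[M'\mid W']\big).$$

Then $\sum_iZ_i=Z$ and $L_i\preceq Z_i$. By (F2), there are nondecreasing functions $g_i$, summing to the identity, with $L_i\preceq g_i(W+\delta_K)$.

*Step 3: Undoing the rounding.* Let $\psi_i$ interpolate the values $g_i(k_j+\delta_K)$ at $k_0,\dots,k_{K+1}$ linearly, and extend its first and last pieces affinely. Then $\psi_i$ is nondecreasing, has kinks only at $k_1,\dots,k_K$, and $\sum_i\psi_i(x)=x+\delta_K$. By (F1),

$$L_i\preceq g_i(W+\delta_K)\preceq\mathbb E[g_i(W+\delta_K)\mid M]=\psi_i(\hat M)\le\psi_i(M).$$

The payoffs $\psi_i(M)-\delta_K/n$ form an allocation in the option market. Their total acceptability is at least $\sum_i\mathcal A_i(L_i)-\delta_K$, which proves the theorem.

For the corollary, use the payoffs $\psi_i(M_x)-\delta_Kv_i/\sum_jv_j$ instead. Player $i$ then obtains at least $(z-\delta_K)v_i/\sum_jv_j$. □

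### A.3. Proof of Theorem 2

Assumption 1 is not used in this subsection. Given levels $\alpha_0,\dots,\alpha_m\in(0,1]$, let

$$\mathbb S=\Big\{c\in\mathbb R^{m+1}:\ \sum_jc_j=0,\ \sum_j|c_j|=2\Big\}.$$

For $c\in\mathbb S$, the positive and negative parts $c^+$ and $c^-$ are probability vectors. Define

$$\mathcal A_c^\pm=\sum_jc_j^\pm\,\mathrm{AVaR}_{\alpha_j},\qquad\zeta_c^\pm=\sum_jc_j^\pm\zeta_{\alpha_j},\qquad\varphi_c(t)=\sum_jc_j\Big(1-\frac{F(t)}{\alpha_j}\Big)_+.$$

We say that $c$ *annihilates* $V$ if $\mathbb E[\zeta_c^+Y]=\mathbb E[\zeta_c^-Y]$ for all $Y\in V$.

**Lemma 3.** *For every $c\in\mathbb S$ and $a\in\mathbb R$, the pair $(\mathcal A_c^+,\mathcal A_c^-)$ satisfies*

$$\mathcal A^{\max}(M)\ge\frac{\mathcal A_c^+(M)+\mathcal A_c^-(M)}2+\frac12\int_a^\infty|\varphi_c|\,dt. \tag{6}$$

*If $c$ annihilates a market $V$, then $\mathcal A_c^+(M)=\mathcal A_c^-(M)$, and no allocation in $V$ gives the pair a total above this common value. The loss in $V$ is then at least $\frac12\int_a^\infty|\varphi_c|\,dt$.*

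*Proof.* For (6), apply Lemma 1 to the allocation $\frac12M\pm\frac12\int_a^{M\vee a}\operatorname{sign}\varphi_c(t)\,dt$.

Suppose that $c$ annihilates $V$. By (F3), $\mathcal A_c^\pm(M)=\mathbb E[\zeta_c^\pm M]$, and these two numbers agree because $M\in V$. For $Y\in V$,

$$\mathcal A_c^+(Y)+\mathcal A_c^-(M-Y)\le\mathbb E[\zeta_c^+Y]+\mathbb E[\zeta_c^-(M-Y)]=\mathbb E[\zeta_c^-M].\qquad\square$$

Now choose a grid $(t_j)$ in (3) with $\gamma':=\min_jd(t_{j-1},t_j)>\gamma$. Take $m=K+2$, with levels $\alpha_j=F(t_j)$ for $0\le j\le K+1$ and $\alpha_{K+2}=1$. The next lemma shows that every pair built from these levels has substantial gains from trade.

**Lemma 4.** *For all $c\in\mathbb S$, we have $\frac12\int_{t_0}^\infty|\varphi_c|\,dt\ge\gamma'$.*

*Proof.* Let $\sigma_j=\sum_{l\ge j}c_l$, so that $\sigma_0=\sigma_{K+3}=0$. Since $c_j=\sigma_j-\sigma_{j+1}$,

$$2=\sum_j|c_j|\le2\sum_{j=1}^{K+2}|\sigma_j|.$$

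On $[t_{j-1},t_j)$ we have $\alpha_{j-1}\le F\le\alpha_j$, and hence

$$\varphi_c=\sigma_j-F\sum_{l\ge j}c_l/\alpha_l.$$

For $j=K+2$ this reads $\varphi_c=\sigma_{K+2}(1-F)$. The definition of $d$ therefore gives $\frac12\int_{t_{j-1}}^{t_j}|\varphi_c|\,dt\ge|\sigma_j|\,d(t_{j-1},t_j)$ for every $j$. Summing over $j$ proves the claim. □

*Proof of part 1.* Annihilating $1,M,S_1,\dots,S_K$ imposes $K+2$ homogeneous linear equations on $c\in\mathbb R^{K+3}$. The first of them is $\sum_jc_j=0$. A nonzero solution can be scaled to lie in $\mathbb S$, and Lemmas 3 and 4 give a loss of at least $\gamma'$.

*Proof of part 2.* The set $\mathbb S$ is a sphere in a normed space of dimension $K+2$. The map $c\mapsto\theta(\mathcal A_c^+,\mathcal A_c^-)\in\mathbb R^{K+1}$ is continuous on it. By the Borsuk–Ulam theorem, it takes the same value at some $c$ and at $-c$.

Passing from $c$ to $-c$ exchanges the preferences of the two players, while the first player receives the same payoff $Y$ in both cases. By superadditivity of $\mathrm{AVaR}$, the two total acceptabilities add up to

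$$\mathcal A_c^+(Y)+\mathcal A_c^-(M-Y)+\mathcal A_c^-(Y)+\mathcal A_c^+(M-Y)\le\mathcal A_c^+(M)+\mathcal A_c^-(M).$$

Both profiles have the same $\mathcal A^{\max}(M)$. By (6) and Lemma 4, their losses add up to at least $2\gamma'$, so one of them is at least $\gamma'$.

*Proof of part 3.* Let $\eta=\gamma'-\gamma$. Choose $t_0=s_0<\dots<s_r=t_{K+1}$ with spacing at most $\eta$, and set $s_{r+1}=\infty$. Cut $M$ into the tranches

$$T_0=M\wedge s_0,\qquad T_i=M\wedge s_i-M\wedge s_{i-1}\quad(1\le i\le r+1).$$

For each tranche, introduce a player with

$$\mathcal A_i(Y)=\min_{0\le j\le K+2}\big(\mathrm{AVaR}_{\alpha_j}(Y)-\mathrm{AVaR}_{\alpha_j}(T_i)\big).$$

These functionals are concave and risk-averse; up to sign they are of the adjusted Expected Shortfall type of Burzoni et al. (2022). The allocation $(T_i)$ shows that $\mathcal A^{\max}(M)\ge0$.

Given a $K$-market $V$, choose $c\in\mathbb S$ that annihilates it, and write $\pi(Y)=\mathbb E[\zeta_c^\pm Y]$ for $Y\in V$. A minimum is at most any weighted average. Hence, for $Y\in V$,

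$$\mathcal A_i(Y)\le\pi(Y)-\max\{\mathcal A_c^+(T_i),\mathcal A_c^-(T_i)\}.$$

By (F3), $\sum_i\mathcal A_c^\pm(T_i)=\pi(M)$. Every allocation $(L_i)$ in $V$ therefore satisfies

$$\sum_i\mathcal A_i(L_i)\le-\frac12\sum_i\big|\mathcal A_c^+(T_i)-\mathcal A_c^-(T_i)\big|\le-\frac12\sum_{i=1}^{r+1}\Big|\int_{s_{i-1}}^{s_i}\varphi_c\,dt\Big|,$$

where the last step uses Lemma 1.

On the last interval, $\varphi_c$ does not change sign. On any other interval where it does, $|\varphi_c|$ is at most the oscillation of $\varphi_c$ there. These oscillations sum to at most $2$, because $\varphi_c$ is a difference of two monotone functions with values in $[0,1]$. Consequently,

$$\sum_{i=1}^{r+1}\Big|\int_{s_{i-1}}^{s_i}\varphi_c\,dt\Big|\ge\int_{t_0}^\infty|\varphi_c|\,dt-2\eta\ge2\gamma.$$

The loss in $V$ is thus at least $\gamma$, and the group does not depend on $V$. □

### A.4. Proof of Theorem 3

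*The inequalities.* In view of Theorems 1 and 2, only $\gamma_K\ge\delta_K/2$ remains, and we may assume $\delta_K>0$. Let $0<\delta<\delta_K$. By Lemma 2.4, Algorithm 1 produces points with $D(k_{j-1},k_j)=\delta$ for $j\le K+1$ and $D(k_{K+1},\infty)>\delta$.

In (3), take $t_0\in(C,k_1)$ and $t_j=k_j$ for $1\le j\le K+1$. Letting $t_0\downarrow C$ and using Lemma 2.3 gives $\gamma_K\ge\delta/2$. Now let $\delta\uparrow\delta_K$.

*The extremal example.* Fix $K\ge1$, $H\ge1$ and $0<\tau<1/2$. Let $\Omega=\{0,\dots,K+2\}$ with

$$\mathbb P(\{0,\dots,j\})=\alpha_j:=\tau^{K+2-j}.$$

Put $M(0)=0$. Let the gaps $\Delta_j=M(j)-M(j-1)$ be $\Delta_1=\Delta_{K+2}=1$ and $\Delta_j=H$ otherwise.

*A market that loses at most $1/2$.* The $K$ digital options $\mathbb 1_{\{M\ge M(j)\}}$, $2\le j\le K+1$, generate the market

$$V^*=\{Y:\ Y(1)-Y(0)=Y(K+2)-Y(K+1)\}.$$

By (F2), it suffices to consider allocations in which each $L_i$ is nondecreasing. Let $a_i,b_i\ge0$ be the increments of $L_i$ over the first and last gaps, and let $r_i=(a_i-b_i)/2$. Since $\sum_ia_i=\sum_ib_i=1$,

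$$\rho:=\sum_ir_i^+=\sum_ir_i^-\le\tfrac12.$$

Let $e_i$ equal $r_i^+$ in the states $0$ and $K+2$, and $r_i^-$ in all other states. Both increments of $L_i+e_i$ then equal $(a_i+b_i)/2$. Thus $L_i+e_i-\rho/n$ is an allocation in $V^*$. As $e_i\ge0$, it lowers total acceptability by at most $\rho$. Hence $\Lambda_K^{\rm any}\le1/2$.

*Every option market loses almost $1$.* Let $V$ be an option $K$-market, and write $\operatorname{osc}Z=\max Z-\min Z$. Define $X$ by $X(0)=0$, with increment $\Delta_j$ over odd gaps $j$ and increment $0$ over even gaps. We claim that

$$\operatorname{osc}(X-Y)\ge\frac H{H+1}\qquad\text{for all }Y\in V. \tag{7}$$

Write $Y=\psi(M)$, where $\psi$ is continuous and piecewise affine with at most $K$ kinks. Let $y_j$ be the average slope of $\psi$ over gap $j$. It differs from the slope of $X$ on that gap by at most $\operatorname{osc}(X-Y)/\Delta_j$.

Of any two adjacent gaps, at least one has length $H$. If (7) fails, the two slope errors therefore sum to less than one, so that $y_1>y_2<y_3>\cdots$. Inside gap $j$, choose a point $u_j$ of differentiability with $\psi'(u_j)\ge y_j$ if $j$ is odd, and $\psi'(u_j)\le y_j$ if $j$ is even. Then $\psi'(u_j)\ne\psi'(u_{j+1})$ for $j=1,\dots,K+1$. This requires $K+1$ kinks, a contradiction that proves (7).

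Next, define $(BZ)_j=\mathbb E[\zeta_{\alpha_j}Z]=\mathbb E[Z\mid M\le M(j)]$. Since $|(BZ)_j-Z(j)|\le\tau\operatorname{osc}Z$, we have $\operatorname{osc}BZ\ge(1-2\tau)\operatorname{osc}Z$. By (7), the distance from $BX$ to $BV$ in the seminorm $\operatorname{osc}$ is at least

$$\chi:=(1-2\tau)\frac H{H+1}.$$

The Hahn–Banach theorem gives a vector $c$ that is orthogonal to $BV$, with $c\cdot BX\ge\chi$ and $|c\cdot w|\le\operatorname{osc}w$ for all $w$. Testing with constants and indicators shows that $\sum_jc_j=0$ and $\sum_jc_j^+\le1$. After multiplying $c$ by a factor of at least one, we may assume $c\in\mathbb S$.

This $c$ annihilates $V$, so by Lemma 3 the pair $(\mathcal A_c^+,\mathcal A_c^-)$ reaches at most $\mathcal A_c^-(M)$ in $V$. Both $X$ and $M-X$ are nondecreasing functions of $M$, so (F3) gives

$$\mathcal A_c^+(X)+\mathcal A_c^-(M-X)=\mathcal A_c^-(M)+c\cdot BX.$$

Hence $\Lambda_K^{\rm call}\ge\chi$, and $\chi\ge1-\varepsilon$ for large $H$ and small $\tau$. □

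### A.5. Proof of Theorem 4

Translate $M$ so that $C=0$, and let $h=f/F$. We call the $N(\delta)$ finite intervals $[k_{j-1},k_j)$ produced by Algorithm 1 *cells*. Define $u_\delta=\sqrt{8\delta}/|I|$ on each cell $I$, and $u_\delta=0$ elsewhere. Then $\int u_\delta\,dt=\sqrt{8\delta}\,N(\delta)$.

*Step 1: Local expansion.* Let $F$ be differentiable at $t>0$. For intervals $I\ni t$ with $|I|\to0$, we claim that

$$D(I)=\big(h(t)+o(1)\big)\frac{|I|^2}8,\qquad d(I)=\big(h(t)+o(1)\big)\frac{|I|^2}8. \tag{8}$$

Uniformly for $x\in I$, we have $F(x)=F(t)+f(t)(x-t)+o(|I|)$. Thus $\int_I|F-\bar F|\,dx=f(t)|I|^2/4+o(|I|^2)$, which gives the first formula.

A minimizer $s$ in the definition of $d(I)$ satisfies $|1-s\bar F|\,|I|\le2d(I)\le2D(I)=O(|I|^2)$, so $s\to1/F(t)$. An affine function of slope $f(t)$ has $L^1(I)$-distance $f(t)|I|^2/4$ from the constants. Therefore

$$2d(I)=s\int_I|1/s-F|\,dx\ge s\big(f(t)|I|^2/4-o(|I|^2)\big).$$

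Together with $d\le D$, this gives the second formula.

*Step 2: Pointwise convergence.* We show that $u_\delta(t)\to\sqrt{h(t)}$ as $\delta\to0$ at every such $t$.

Suppose that $h(t)>0$. Then $D(t,\infty)>0$, so $t$ lies in a cell $I_\delta$ for all small $\delta$. For small $r>0$, both $D(t-r,t)$ and $D(t,t+r)$ are positive. Once $\delta$ is below these two numbers, monotonicity gives $|I_\delta|\le2r$. Hence $|I_\delta|\to0$. Since $D(I_\delta)=\delta$, (8) yields

$$u_\delta(t)\to\sqrt{h(t)},\qquad d(I_\delta)/\delta\to1. \tag{9}$$

Suppose that $h(t)=0$. If $t$ lies in no cell, then $u_\delta(t)=0$. Otherwise $u_\delta(t)^2=8D(I_\delta)/|I_\delta|^2$. Along sequences with $|I_\delta|\to0$, this tends to zero by (8). Along sequences with $|I_\delta|$ bounded away from zero, it tends to zero because $D(I_\delta)=\delta$.

*Step 3: Compact intervals.* Fix $0<a<b<\infty$, and let $\tilde u_\delta$ equal $u_\delta$ on the cells contained in $[a,b]$ and zero elsewhere. By Step 2, $\tilde u_\delta\to\sqrt h$ almost everywhere on $[a,b]$. By Lemma 2.2,

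$$\int\tilde u_\delta^2\,dt=\sum_{I\subseteq[a,b]}\frac{8D(I)}{|I|}\le8\log\frac1{F(a)}.$$

The family is thus uniformly integrable, and

$$\sqrt{8\delta}\cdot\#\{\text{cells contained in }[a,b]\}\ \longrightarrow\ \int_a^b\sqrt h\,dt. \tag{10}$$

*Step 4: Tails.* For $m\in\mathbb Z$, consider the block $B_m=[2^m,2^{m+1}]$ and let $w_m=\sqrt{2^m\log(1/F(2^m))}$. The integral in Assumption 2, restricted to $[2^{m-1},2^m]$, is at least $w_m/2$. Hence $\sum_mw_m<\infty$.

A cell $[x,y)\subseteq B_m$ satisfies $\sqrt\delta\le\sqrt{(y-x)\log(F(y)/F(x))}$. By the Cauchy–Schwarz inequality, $B_m$ contains at most $w_m/\sqrt\delta$ cells.

Now let $I$ be a cell that is contained in no block. Since $\int_{B_m}(1-F)\,dt\le w_m^2$, Lemma 2.2 gives $\sqrt\delta\le\sum w_m$, where the sum runs over the blocks that overlap $I$ in positive length. Each block overlaps at most two such cells.

Take $a=2^{-r}$ and $b=2^r$ with $r\in\mathbb N$, and let $\varepsilon_r=\sum_{m<-r}w_m+\sum_{m\ge r}w_m$. The two preceding estimates show that at most $3\varepsilon_r/\sqrt\delta$ cells lie in $[0,a]$ or in $[b,\infty)$. At most two cells contain $a$ or $b$ in their interior. With (10), we obtain

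$$\limsup_{\delta\to0}\sqrt{8\delta}\,N(\delta)\le\int_a^b\sqrt h\,dt+3\sqrt8\,\varepsilon_r<\infty.$$

Fatou's lemma and Step 2 give $\liminf_{\delta\to0}\sqrt{8\delta}\,N(\delta)\ge J$, so $J<\infty$. Letting $r\to\infty$ shows that

$$\sqrt{8\delta}\,N(\delta)\to J. \tag{11}$$

*Step 5: Conclusion.* Let $J'>J$ and $\delta=J'^2/(8K^2)$. By (11), $N(\delta)\le K+1$ for large $K$, and then $\delta_K\le\delta$. Hence $\limsup K^2\delta_K\le J^2/8$. If $J=0$, the theorem now follows from (4).

Otherwise, fix $0<J'<J$ and $0<\eta<1$. Call a cell *good* if $d(I)\ge(1-\eta)\delta$. By (9) and Fatou's lemma, applied to $u_\delta$ restricted to the good cells,

$$\liminf_{\delta\to0}\sqrt{8\delta}\cdot\#\{\text{good cells}\}\ge J.$$

For $\delta=J'^2/(8K^2)$ and large $K$, there are thus at least $K+3$ good cells. Discard the first, and let $t_0<\dots<t_{K+1}$ be the left endpoints of the next $K+2$.

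Then $F(t_0)>0$, and each of the $K+2$ intervals in (3) contains a good cell. By monotonicity of $d$, we get $\gamma_K\ge(1-\eta)\delta$. Hence $\liminf K^2\gamma_K\ge J^2/8$, and (4) completes the proof. □

### A.6. Proof of Proposition 1

1. Here $F>0$ everywhere, and $d(a,\infty)\to\infty$ as $a\to-\infty$. For fixed $b$, we also have $d(a,b)\to\infty$. Indeed, let $s_0>0$ and $a\le b-1$. Treating $s\le s_0$ and $s>s_0$ separately gives

$$2d(a,b)\ge\min\Big\{b-a-s_0\int_{-\infty}^bF\,dt,\ \ s_0F(b-1)-1\Big\}.$$

The integral is finite because $M$ is integrable. Let first $a\to-\infty$ and then $s_0\to\infty$. Choosing $t_{K+1},t_K,\dots,t_0$ in this order now makes the minimum in (3) arbitrarily large. Theorem 2.1 gives $\Lambda_K^{\rm any}=\infty$.

2. A grid in (3) for $M\vee q$ has $t_0\ge q$. It is therefore also a grid for $M$, with the same values of $d$ and with levels $\alpha_j\ge\beta$. All functionals built from it in A.3 are $\beta$-risk-averse, which proves the lower bounds.

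For the upper bound, (F2) lets us start from an allocation $L_i=g_i(M)$ with nondecreasing $g_i$ that sum to the identity. Let

$$P=(q-M)_+,\qquad P_i=g_i(q)-g_i(M\wedge q),\qquad\lambda_i=\mathbb EP_i/\mathbb EP.$$

Then $L_i=g_i(M\vee q)-P_i$, and the $\lambda_i$ are nonnegative and sum to one. Theorem 1, applied to $M\vee q$, gives functions $\psi_i$ with $g_i(M\vee q)\preceq\psi_i(M\vee q)$.

The payoffs $Y_i=\psi_i(M\vee q)-\lambda_iP$ are nondecreasing in $M$, sum to $M+\delta_K^\beta$, and use only the strikes $q,k_1,\dots,k_K$. For $\alpha\ge\beta$ we have $\zeta_\alpha=1/\alpha$ on $\{M<q\}$, so $\mathbb E[\zeta_\alpha(P_i-\lambda_iP)]=0$. By (F3),

$$\mathrm{AVaR}_\alpha(Y_i)-\mathrm{AVaR}_\alpha(L_i)=\mathrm{AVaR}_\alpha(\psi_i(M\vee q))-\mathrm{AVaR}_\alpha(g_i(M\vee q))\ge0.$$

Subtracting $\delta_K^\beta/n$ from each $Y_i$ completes the proof. □

### A.7. Proof of Proposition 2

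By translation and scaling, we may take $C=0$ and $R=1$. For $0\le a<b\le1$,

$$D(a,b)=\frac{(b-a)^2}{4(a+b)},\qquad D(a,\infty)=\frac{(1-a)^2}2.$$

With $k_j=j(j+1)/(K+2)^2$ for $0\le j\le K+1$, all $K+2$ terms in (2) equal $1/(2(K+2)^2)$. For any other grid $(k'_j)$, let $j\ge1$ be the first index with $k'_j\ge k_j$. Then $[k'_{j-1},k'_j]\supseteq[k_{j-1},k_j]$, so by monotonicity that grid is no better.

For equal spacing, let $b=1/(K+1)$ and $0<\varepsilon<b$. Use Lemma 3 with the levels $\varepsilon$, $(b+\varepsilon)/2$ and $b$, and with $c=(-\frac12,1,-\frac12)$. Since $\int_0^\infty(1-t/\alpha)_+dt=\alpha/2$, we have $\int_0^b\varphi_c\,dt=0$. Moreover, $\varphi_c$ vanishes on $[b,\infty)$.

By Lemma 1 and (F3), $c$ annihilates the market, so the worst-case loss is at least $\frac12\int_0^b|\varphi_c|\,dt=\int_0^b(\varphi_c)_+\,dt$. As $\varepsilon\to0$, this tends to

$$\int_0^{b/3}\Big(\frac12-\frac{3t}{2b}\Big)dt=\frac b{12}.\qquad\square$$
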